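# Understanding Layer-Wise Homophily Defenders: Re-Admitting Pruned Edges Can Make Graph Injection Exponentially Cheaper in Linearized GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Homophily defenders protect Graph Neural Networks (GNNs) from Graph Injection Attack (GIA) by pruning edges whose endpoints are more than an angle $\theta$ apart. Some prune once. Others re-examine every input edge at every layer, so a pruned edge can return. We show that this choice can change the cost of an attack exponentially, for linearized GNNs with mean-type aggregation and unit-norm features.

Let the target have degree $d$ and a feature at angle $r\theta$ from the decision boundary. No attack defeats layer-wise pruning at depth $k<r$. Once $k\ge(1+\varepsilon)(r+1)$, it is defeated on every graph by $O_\varepsilon((d+1)k)$ injected nodes of bounded degree. If the target's component has identical features, $O_\varepsilon(d+r+1)$ nodes suffice, and this is optimal in the worst case.

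In contrast, we certify uniform-mean defenders that never re-admit an edge. On an explicit family of single-class graphs with $\theta\to0$ and depth $\Theta(1/\theta)$, the attack cost is $\Theta(1/\theta)$ under layer-wise pruning, $\Theta(1/\theta^2)$ with no defense, and $e^{\Omega(1/\theta)}$ without re-admission.

## 1 Introduction

GNNs classify a node by aggregating information from its neighbors. An adversary can therefore change a prediction by adding new nodes, without editing the existing graph (Zou et al., 2021). Chen et al. (2022) observed that such injections tend to connect dissimilar nodes. They studied *homophily defenders*, which prune these connections, and proposed using them to test whether an attack is unnoticeable.

Two different mechanisms go by this name. The comparison theorem of Chen et al., and their certificate against a single injected node, concern pruning by *input* features, as in the preprocessing defense of Wu et al. (2019). Their experiments use GNNGuard (Zhang & Zitnik, 2020) and an efficient variant, EGuard. The defining formulas of these models recompute similarity from the *hidden* representations at every layer. Repeating the test appears to be the more careful design.

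It is not clear whether that is so. Mujkanovic et al. (2022) weakened both kinds of defense with adaptive attacks, but their results are empirical. The injection certificates of Lai et al. (2023) concern randomly smoothed classifiers. To our knowledge, no earlier result determines the cost of attacking layer-wise pruning, or separates it from the cost of attacking one-shot pruning.

We do both for linearized GNNs with mean-type aggregation and unit-norm features. The weakness of layer-wise pruning is *re-admission*. An attacker can plant edges that are pruned at first and become active one group at a time, each group rotating the target a little further.

Layer-wise pruning is a spherical, graph-constrained version of the opinion dynamics of Hegselmann & Krause (2002). Kurz (2014) and Chatterjee et al. (2014) steer those dynamics with agents that an outside controller repositions in each round. An injection attack has no such controller. Its nodes are placed once and then follow the same update as every other node, so we must build the control schedule into the graph.

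Our contributions in this model are as follows.

- We give a linear-size attack on layer-wise pruning. It works on every graph at depth $k\ge(1+\varepsilon)(r+1)$, and it tolerates unknown aggregation weights of bounded ratio (Theorem 1). Its depth is optimal to first order as $r\to\infty$ (Theorem 2).
- For uniform-mean defenders that never re-admit an edge, we prove that a successful attack needs an attacked graph of size exponential in $(\text{margin}/\theta)^2/k$ (Theorem 3).
- On a family of single-class graphs, we determine the attack cost up to constants both for layer-wise pruning and for no defense, at a fixed degree budget. Layer-wise pruning can be worse than no defense by an unbounded factor, and exponentially worse than pruning once (Theorem 4).

## 2 Preliminaries

### 2.1 Graph Neural Networks with Edge Pruning

Let $\mathcal G=(V,E,X)$ be a finite simple undirected graph with unit-norm features $X_v\in\mathbb R^D$, where $D\ge2$. Write $\operatorname{vol}(\mathcal G)=|V|+2|E|$. Fix a cosine threshold $\tau=\cos\theta$ with $0<\theta<\pi/2$.

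At step $t=0,\dots,k-1$, the model keeps a set of edges $E_t\subseteq E$. Let $N_t[v]$ consist of $v$ and its neighbors in $E_t$. We say that $v$ *keeps* these nodes. The representations are

$$
H_v^{(0)}=X_v,\qquad
H_v^{(t+1)}=\frac{\sum_{w\in N_t[v]}\alpha^{(t)}_{vw}H_w^{(t)}}{\sum_{w\in N_t[v]}\alpha^{(t)}_{vw}}. \tag{1}
$$

A linear classifier without bias is applied to $H^{(k)}$. The *undefended* model has $E_t=E$ and $\alpha\equiv1$.

**Definition 2.1 (Layer-Wise Defender).** A $\Lambda$-layer-wise defender uses

$$E_t=\{vw\in E:\ \angle(H_v^{(t)},H_w^{(t)})\le\theta\}$$

and weights in $[1,\Lambda]$. The weights may be asymmetric and may depend arbitrarily on the input and the step. After each step, the defender may rescale representations to unit length. It is *plain* if $\alpha\equiv1$ and it does not rescale.

For example, remove the weight matrices and activations from EGuard and take its softmax over kept nodes. The softmax arguments lie in $[0,1]$, so Definition 2.1 holds with $\Lambda=e$.

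**Definition 2.2 (Monotone Defender).** A monotone defender uses $\alpha\equiv1$, no rescaling, and any rule for which

$$\{vw\in E:\angle(X_v,X_w)\le\theta\}\supseteq E_0\supseteq E_1\supseteq\dots\supseteq E_{k-1}.$$

One-shot pruning is monotone. The plain layer-wise defender also becomes monotone if, for $t\ge1$, it tests only the edges of $E_{t-1}$.

### 2.2 Graph Injection Attack

The attacker acts at test time. It adds $\Delta$ nodes with unit-norm features and degree at most $b$. Every new edge has an injected endpoint. The original nodes are called *clean*.

Fix a target $u$ of clean degree $d$. Let $z$ be the unit normal of the decision boundary between its class and a competing class. We assume that the feature of $u$ is on the correct side, and write

$$\langle X_u,z\rangle=\sin\varphi,\qquad 0<\varphi\le\pi/2,\qquad r=\varphi/\theta .$$

An attack *succeeds* if $\langle H_u^{(k)},z\rangle\le0$ on the attacked graph. All our constructions achieve strict inequality. The *attack cost* is the least $\Delta$ for which some attack succeeds.

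We call $u$ *pure* if every node in its clean connected component has feature $X_u$. Under the class-indicator features analyzed by Chen et al. (2022), this means that the component contains a single class.

## 3 Pitfalls of Layer-Wise Pruning

### 3.1 An Attack of Linear Size

**Theorem 1.** *For every $\varepsilon\in(0,1]$ and $\Lambda\ge1$ there is an integer $C=C(\varepsilon,\Lambda)$ such that the following holds for every threshold, graph and target as in Section 2. Let $k\ge(1+\varepsilon)(r+1)$.*

1. *There is an injection of at most $C(d+1)k$ nodes, each of degree at most $C$, that succeeds against every $\Lambda$-layer-wise defender with this threshold and depth.*
2. *If $u$ is pure, then $C(d+r+1)$ such nodes suffice, and one injection works for all such $k$.*

*In both cases, the injected nodes together with $u$ form a tree. The tree and its features depend only on $X_u,z,d,\theta,k,\varepsilon$ and $\Lambda$.*

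The proof is in Appendix B.1. Part 1 uses no information about the representations of clean neighbors. It therefore applies to any set of targets simultaneously, with one tree per target.

To see the idea, place groups of *pullers* along a great circle, slightly less than $\theta$ apart, and connect all of them to $u$. Initially $u$ keeps only the first group. Moving toward that group brings the second into range, and so on. However, each group must outweigh the previous one, so this construction alone has exponential size.

We remove this growth by making the pullers withdraw. Contact with $u$ displaces a puller very slightly. That displacement re-admits its edges to nodes placed behind it, which drag it backward one layer later. Withdrawal lets a small group take over from a much larger one, at the cost of one extra layer. We reset the group size in this way every $O_{\varepsilon,\Lambda}(1)$ groups.

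### 3.2 Limits of Any Attack

**Theorem 2.** *Consider any $\Lambda$-layer-wise defender and any degree budget.*

1. *If $k<r$, no attack succeeds.*
2. *If all clean features equal $X_u$, every successful attack has $\Delta\ge r$.*

The proof is in Appendix B.2. Theorems 1 and 2 give a sharp transition for large $r$: the cost is infinite below depth $r$, and already linear at depth $(1+\varepsilon)(r+1)$. Theorem 4 will show that the term $d$ in Theorem 1(2) is also necessary.

## 4 Power of Monotone Pruning

### 4.1 Certified Robustness

The preceding attack relies on edges returning after they have been pruned. Forbidding this yields a certificate on every graph, with no homophily assumption on the clean nodes.

**Theorem 3.** *Let $\rho=(\sin\varphi)/\theta$ and suppose $1<\rho<k$. Every successful attack on a monotone defender of depth $k$ satisfies*

$$
\operatorname{vol}(\mathcal G)+(2b+1)\Delta\ \ge\
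\left(\frac{k+\rho-2}{k-\rho}\right)^{\rho-1}\ \ge\
\exp\!\left(\frac{2(\rho-1)^2}{k-1}\right).
$$

The proof is in Appendix B.3. Read backward, the network is a random walk whose edge set only grows. Such a walk must gain entropy in order to travel quickly, and the size of the graph limits its entropy.

For a fixed graph, this principle goes back to Varopoulos (1985) and Carne (1985); see also Virág (2001). Comparing entropy increments with drift is an idea used by Erschler & Karlsson (2010). Our rate function is the one in the sharp entropy–speed inequality of Gouëzel et al. (2012) for groups. Dembo et al. (2017) study heat kernels under increasing conductances. We prove directly the finite-time bound needed here, which requires no uniform laziness assumption.

### 4.2 Comparing the Defenders

**Theorem 4.** *Let $C_0=C(1,1)$, $b\ge C_0$, $d\ge1$, $r=\pi/(2\theta)$ and $k\ge2(r+1)$. Let $\mathcal G$ be the complete bipartite graph $K_{d,n}$ with $n=120(b+1)dk$. Give every node the feature $z$, and let $u$ be a node of degree $d$. The attack costs with degree budget $b$ satisfy the following bounds.*

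| Model | Attack cost $\Delta^*$ |
|---|---|
| (a) Plain layer-wise defender | $\max\{r,\ d/100\}\le\Delta^*\le C_0(d+r+1)$ |
| (b) Undefended model | $\dfrac{d(k+1)}{12(b+1)}\le\Delta^*\le10(d+1)k$ |
| (c) Any monotone defender, if $\theta<1$ | $\Delta^*\ge\dfrac{\exp(2(1/\theta-1)^2/k)-4dn}{2b+1}$ |

The proof is in Appendix B.4. Fixing $b=C_0$ gives two consequences.

**Worse than no defense.** Fix any threshold $\tau\in(0,1)$, such as the default value $0.1$ of Chen et al. (2022). Then (a) costs $\Theta(d)$ and (b) costs $\Theta(dk)$. The defender makes the attack cheaper by a factor of order $k$, because it ends up pruning the clean edges that would have corrected the target.

**Exponentially worse than pruning once.** Let $\theta\to0$, with $d=\lceil1/\theta\rceil$ and $k=\lceil2(r+1)\rceil$. On the same graph, with the same classifier and depth, the three costs are

$$\Theta(1/\theta),\qquad \Theta(1/\theta^2),\qquad \text{at least } e^{(2/\pi-o(1))/\theta}.$$

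## 5 Conclusions

For linearized GNNs with mean-type aggregation and unit-norm features, guarantees for pruning by input similarity do not transfer to layer-wise pruning. The latter admits a linear-size attack at nearly the smallest possible depth, and the budget is worst-case optimal for pure targets. With uniform weights, making each pruning decision permanent restores an exponential certificate. Evaluations that use a homophily defender should therefore state whether it can re-admit edges.

## A Additional Discussions and Limitations

**Scope of the model.** We use row-normalized aggregation and compute similarity on propagated features. The theorems do not cover trained transformations between layers, symmetric normalization, or GNNGuard's memory coefficient. They concern the pruning rules defined in Section 2, and we make no claim about particular software implementations.

**Size of the constants.** The constant $C$ is very large and has not been optimized. The separations are asymptotic and do not predict a gap for three-layer benchmark models. Theorem 3 is informative only when its right-hand side exceeds the clean volume.

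**Scope of the comparison.** Theorem 4(b) uses the absence of a large competing class that the attacker could link to the target. Theorems 1(1) and 3 hold for arbitrary clean graphs. We do not claim that our attack preserves the node-centric homophily distribution of Chen et al. (2022).

**Changing environments.** Changing edge weights over time is known to create drift in a random walk (Amir et al., 2015). In Theorem 1, the defender itself generates the changes from a fixed input.

## B Proofs of Theorems

### B.1 Proof for Theorem 1

Under a layer-wise defender, every representation has norm at most $1$. It is also nonzero, because every vector averaged at $v$ has positive inner product with $H_v^{(t)}$.

For a unit vector $q$ and $0\le\zeta\le1$, define

$$B(q,\zeta)=\{x\ne0:\ \|x\|\le1,\ \langle x,q\rangle\ge1-\zeta,\ \angle(x,q)\le\zeta\theta\}.$$

This set is convex and closed under rescaling to unit length. Also $B(q,0)=\{q\}$.

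**Lemma 1.** *Let $\zeta\le1/4$ and $\delta\le1/8$. Suppose a nonempty set $A\subseteq N_t[v]$ satisfies $H_w^{(t)}\in B(q,\zeta)$ for all $w\in A$, and $|N_t[v]\setminus A|\le\delta|A|/\Lambda$. Then $H_v^{(t+1)}\in B(q,\zeta+6\delta)$.*

*Proof.* Before rescaling, the new vector is $x=(1-\delta')y+\delta'y'$. Here $\delta'\le\delta$, the vector $y\in B(q,\zeta)$ is the weighted mean over $A$, and $y'$ is the weighted mean over the other kept nodes. Hence $\langle x,q\rangle\ge1-\zeta-2\delta$.

Any two kept vectors are within angle $2\theta$, so each is within $(2+2\zeta)\theta\le3\theta$ of $y$. The component of $x$ orthogonal to $y$ therefore has norm at most $3\delta\theta$. Its component along $y$ is at least $(1-\delta)(1-\zeta)-\delta\ge1/2$. Thus $\angle(x,y)\le6\delta\theta$. ∎

**Constants.** The following depend only on $\varepsilon$ and $\Lambda$:

$$
\eta=\min\Big\{\frac\varepsilon3,\frac1{20\Lambda}\Big\},\qquad s=\frac\eta2,\qquad
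L=\Big\lceil\frac1\eta\Big\rceil,\qquad R=\Big\lceil\frac{100\Lambda}{s}\Big\rceil,
$$

$$
K=\lceil6\Lambda R^L\rceil,\qquad \gamma=\frac1{20\Lambda(K+2)},\qquad
K'=\Big\lceil\frac{100\Lambda(K+2)}\gamma\Big\rceil .
$$

**The route.** Put $a=(1-\eta)\theta$ and $\beta=(1+\gamma)\theta$. Then $\beta-a\le\theta/10$. Choose a unit vector $\xi\perp X_u$ such that $z=\sin\varphi\,X_u-\cos\varphi\,\xi$. Let

$$c(\omega)=\cos\omega\,X_u+\sin\omega\,\xi,\qquad\text{so that}\qquad\langle c(\omega),z\rangle=\sin(\varphi-\omega).$$

Define

$$q_i=c(ia),\qquad p_i=c(ia-\beta),\qquad T=\max\Big\{2,\Big\lfloor\frac{\varphi+s\theta}{a}\Big\rfloor+1\Big\}.$$

Either $T=2$ or $Ta\le\varphi+s\theta+a$. In both cases $Ta<\pi$ and $s\theta<Ta-\varphi<\pi-s\theta$. Every vector in $B(q_T,s)$ thus has negative inner product with $z$. It suffices to prove $H_u^{(k)}\in B(q_T,s)$.

**The injection.** For $1\le i\le T$, group $i$ consists of $M_i$ *pullers* with feature $q_i$, each adjacent to $u$.

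- Each puller has $K$ private neighbors with feature $q_i$, called *front pins*.
- If $i<T$, each puller also has $K'$ private neighbors with feature $p_i$, called *rear pins*.
- Each pin has $K'$ private leaves with the same feature as the pin.

For $i<T$, write $i=jL+\ell+1$ with $0\le\ell<L$, and set $M_i=m_jR^\ell$. The remaining sizes are

$$
\begin{array}{lll}
\text{Part 1:}& m_j=R(d+1), & M_T=kR\,M_{T-1},\\[2pt]
\text{Part 2:}& m_j=R\lceil(d+1)/2^j\rceil, & M_T=R\,M_{T-1}.
\end{array}
$$

Call $i$ a *reset* if $1<i<T$ and $\ell=0$. No two consecutive indices are resets, and neither $1$ nor $2$ is a reset. With $M_0=0$, we have

$$
\begin{aligned}
&M_{i-1}\le M_i/R&&\text{if $i$ is not a reset},\\
&RM_i\le M_{i-1}\le2R^{L-1}M_i&&\text{if $i$ is a reset}.
\end{aligned}\tag{2}
$$

**Depth and budget.** Define arrival times by $t_0=0$, with $t_i=t_{i-1}+2$ for a reset and $t_i=t_{i-1}+1$ otherwise. If $T=2$, then $t_T=2\le k$. Otherwise $T\le(r+1)/(1-\eta)$, and

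$$t_T\le(1+1/L)T\le\frac{1+\eta}{1-\eta}(r+1)\le k.$$

The number of nodes per puller and all injected degrees are bounded in terms of $K$ and $K'$. In Part 1 there are at most $2kR^{L+1}(d+1)$ pullers. In Part 2 there are at most

$$R^L\big(2L(d+1)+T\big)+R^{L+1}(d+1),\qquad\text{where } T\le2(r+1).$$

These are the required budgets. It remains to analyze the dynamics.

**Lemma 2.** *Let $w$ be a puller in group $i<T$. Suppose that the edge $uw$ is*

- *pruned at all steps before $t$;*
- *kept at step $t$, with $H_u^{(t)}\in B(q_{i-1},s)$;*
- *pruned at all steps from $t+3$ on.*

*Then*

$$
H_w^{(t')}=q_i\ \ (t'\le t),\qquad
H_w^{(t+1)}\in B(q_i,R^{-L}),\qquad
H_w^{(t')}\in B(p_i,\gamma/4)\ \ (t'\ge t+2).
$$

*The conclusion at each time uses the hypotheses only at earlier steps. For $i=T$, the first two hypotheses give the first two conclusions, and the pins and leaves still equal $q_T$ at time $t+1$.*

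*Proof.* Write $q=q_i$ and $p=p_i$. Since $\angle(p,q)=\beta>\theta$, nothing in the subtree of $w$ changes before step $t$. At step $t$, only $w$ changes. It keeps itself, its front pins and $u$. Lemma 1 with $\delta=\Lambda/K$ gives $H_w^{(t+1)}\in B(q,R^{-L})$. This also proves the assertion for $i=T$.

We next show that $w$ keeps its rear pins at step $t+1$. Its representation is a positive multiple of

$$(1-\lambda)q+\lambda H_u^{(t)},\qquad \lambda\ge\frac1{\Lambda(K+2)}=20\gamma .$$

The function $F(x)=\langle x,p\rangle-\tau\|x\|$ is concave and positively homogeneous. We have $F(q)=\cos\beta-\cos\theta\ge-2\gamma\theta^2$. Also $\angle(H_u^{(t)},p)\le\beta-a+s\theta\le\theta/2$ and $\|H_u^{(t)}\|\ge3/4$. Using $\sin x\ge2x/\pi$ on $[0,\pi/2]$,

$$F(H_u^{(t)})\ge\tfrac34\big(\cos\tfrac\theta2-\cos\theta\big)=\tfrac32\sin\tfrac{3\theta}4\sin\tfrac\theta4\ge\frac{\theta^2}9 .$$

Since $20/9>2$, we obtain $F(H_w^{(t+1)})>0$. The rear pins are therefore kept.

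At steps $t+1$ and $t+2$, each pin keeps itself, its leaves and at most one other node. Apply Lemma 1 to the pins and convexity to the leaves. For $j=1,2$, a pin with feature $x$ and its leaves lie in $B(x,6j\Lambda/K')$ at time $t+1+j$.

Besides its rear pins, $w$ keeps at most $K+2$ nodes. Lemma 1 with $\delta=\gamma/100$ gives $H_w^{(t+2)}\in B(p,0.06\gamma)$. Thus $w$ keeps the rear pins again, and a second application gives $H_w^{(t+3)}\in B(p,0.12\gamma)$.

At time $t+3$, the front pins and their leaves lie in $B(q,\gamma/4)$. The rest of the subtree lies in $B(p,\gamma/4)$. These two sets are at angle at least $\beta-\gamma\theta/2>\theta$, so no edge between them is kept. The edge $uw$ is also pruned. By convexity, both parts remain in their respective sets at all later times. ∎

**The induction.** We prove by induction on $t\le k$ that

$$H_u^{(t)}\in B(q_j,s),\qquad\text{where $j\le T$ is the largest index with } t_j\le t. \tag{3}$$

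This holds at $t=0$. Along the induction, we verify the hypotheses of Lemma 2 for each group $i$, with first contact at step $t_{i-1}$. Suppose (3) holds through time $t$, and those hypotheses hold before step $t$. With $j$ as in (3):

- Groups $i\ge j+2$ have not moved. They are pruned, because $2a-s\theta>\theta$.
- If $t=t_j$ and $j<T$, group $j+1$ has not moved. It is kept, because $a+s\theta<\theta$.
- Groups $i\le j-1$ lie in $B(p_i,\gamma/4)$, because $t\ge t_{i-1}+2$. The arc from $p_i$ to $q_j$ has length between $a+\beta$ and $\pi+\theta/10$. Hence $\angle(p_i,q_j)\ge1.9\theta$, and these groups are pruned.

Since $t_{i+1}\le t_{i-1}+3$, these facts verify all hypotheses of Lemma 2 at step $t$. They also show that $u$ can keep pullers only from groups $j$ and $j+1$.

*Clean neighbors.* We claim that

$$\text{for } t_{i-1}\le t<t_i,\ \ u \text{ keeps at most } M_i/R \text{ clean nodes, including itself.} \tag{4}$$

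In Part 1 this follows from $M_i\ge R(d+1)$. The same holds for $i=1,2$ in Part 2. For the remaining cases, we show that a pure target keeps no other clean node from step $2$ on.

At time $1$, all other clean nodes in its component equal $X_u$. At time $2$, each is a positive multiple of $X_u+\mu H_u^{(1)}$ with $0\le\mu\le\Lambda$. Since $\angle(H_u^{(1)},X_u)\le\theta$, its angle from $X_u$ is at most

$$
\arctan\frac{\Lambda\sin\theta}{1+\Lambda\cos\theta}
=\theta-\arctan\frac{\sin\theta}{\Lambda+\cos\theta}
\le\theta-\frac\theta{4\Lambda}.
$$

The last inequality uses $\sin\theta\ge2\theta/\pi$ and $\arctan x\ge\pi x/4$ on $[0,1]$.

From time $2$ on, (3) places $u$ at angle at least $2a-s\theta$ from $X_u$. Its angle from the convex cone of radius $\theta-\theta/(4\Lambda)$ about $X_u$ is therefore at least

$$\theta\Big(1-2.5\eta+\frac1{4\Lambda}\Big)>\theta .$$

So the other clean nodes do not keep $u$, and they remain in that cone. This proves (4).

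*Ordinary step.* Suppose $i$ is not a reset and $t=t_{i-1}$. The target keeps $M_i$ pullers equal to $q_i$. By (2) and (4), it keeps at most $2M_i/R$ other nodes. Lemma 1 gives

$$H_u^{(t_i)}\in B(q_i,12\Lambda/R)\subseteq B(q_i,s). \tag{5}$$

*First step of a reset.* Suppose $i$ is a reset and $t=t_{i-1}$. Group $i-1$ made first contact at step $t-1$. It therefore lies in $B(q_{i-1},R^{-L})$ and is kept. The target keeps at most $2M_i\le2M_{i-1}/R$ other nodes, so

$$H_u^{(t+1)}\in B(q_{i-1},R^{-L}+12\Lambda/R)\subseteq B(q_{i-1},s).$$

We also need the small group $i$ to push the target slightly past $q_{i-1}$. Let $\xi'=c'((i-1)a)$ be the forward unit tangent. Then $\langle q_i,\xi'\rangle=\sin a\ge\theta/2$. Every kept clean vector is within angle $2\theta$ of $q_{i-1}$. By (2) and (4), the numerator of (1) has $\xi'$-component at least

$$
\frac{M_i\theta}2-\Lambda M_{i-1}R^{-L}\theta-\frac{2\Lambda M_i\theta}R
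\ \ge\ M_i\theta\Big(\frac12-\frac{4\Lambda}R\Big)>0 .
$$

Let $x$ be the unit vector in the direction of $H_u^{(t+1)}$. We have $p_{i-1}=\cos\beta\,q_{i-1}-\sin\beta\,\xi'$ and $3/4\le\langle x,q_{i-1}\rangle\le1$. Therefore

$$\langle x,p_{i-1}\rangle\le\cos\beta\,\langle x,q_{i-1}\rangle\le\cos(\theta+\gamma\theta/2). \tag{6}$$

The last inequality is immediate if $\beta\le\pi/2$. Otherwise write $\beta=\pi/2+\omega$, where $0<\omega<\gamma\theta$, and use $-\frac34\sin\omega\le-\sin(\omega/2)=\cos(\beta-\omega/2)$.

*Second step of a reset.* At time $t+1$, group $i-1$ lies in $B(p_{i-1},\gamma/4)$. By (6), it is pruned. Group $i$ lies in $B(q_i,R^{-L})$ and is kept, because $a+(s+R^{-L})\theta<\theta$. By (4) and Lemma 1,

$$H_u^{(t_i)}\in B(q_i,R^{-L}+6\Lambda/R)\subseteq B(q_i,s).$$

*After arrival.* Let $S$ consist of $u$ and group $T$, together with that group's pins and leaves. By (5) and Lemma 2, all of $S$ lies in $B(q_T,12\Lambda/R)$ at time $t_T$. Earlier groups are pruned. Hence the only kept edges leaving $S$ join $u$ to its clean neighbors.

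In Part 2 there are no such edges, so convexity gives (3) at every later time. In Part 1, apply Lemma 1 at $u$ with $A$ consisting of $u$ and group $T$. We may take $\delta=\Lambda d/M_T\le\Lambda/(kR)$. Each step thus increases the parameter of the set containing $S$ by at most $6\Lambda/(kR)$. Through time $k$, that parameter is at most $18\Lambda/R\le s$.

This completes the induction and proves Theorem 1. ∎

### B.2 Proof for Theorem 2

**Part 1.** The vectors kept by $u$ lie in the convex cone of angular radius $\theta$ about $H_u^{(t)}$. Each step therefore rotates the target by at most $\theta$. Success requires a total rotation of at least $\varphi=r\theta$.

**Part 2.** Suppose $\Delta<r$, so that $\Delta\theta<\pi/2$. We maintain a partition of the nodes into blocks. Initially the clean nodes form one block, each injected node forms its own block, and every block has weight $1$. Before each averaging step, merge blocks joined by kept edges, one pair at a time, and add their weights.

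We claim that the representations in a block of weight $m$ lie in the conic hull of its input features, and that this hull has angular diameter at most $(m-1)\theta$.

Averaging within a block and rescaling both preserve the claim. When blocks of weights $m$ and $m'$ merge, the union of their cones has diameter at most

$$(m-1)\theta+\theta+(m'-1)\theta=(m+m'-1)\theta\le\Delta\theta.$$

Taking the conic hull does not increase a diameter below $\pi/2$. To see this, apply the convexity of circular cones to each endpoint in turn. The claim follows.

The block of $u$ has weight at most $\Delta+1$, and its cone contains $X_u$. Hence $\angle(H_u^{(k)},X_u)\le\Delta\theta<\varphi$, and the attack fails. ∎

### B.3 Proof for Theorem 3

Fix an attacked graph $\mathcal G'$ on which the attack succeeds, and fix the resulting sets $E_t$. Define a random walk by $V_0=u$, with $V_{j+1}$ uniform on $N_{k-1-j}[V_j]$. Expanding (1) gives $H_u^{(k)}=\mathbb E X_{V_k}$. By monotonicity, any edge available to the walk remains available at its later steps.

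**Drift.** Put $\psi(v,w)=\langle X_v-X_w,z\rangle/\theta$. This function is antisymmetric. On loops and kept edges, $\|X_v-X_w\|\le\theta$, so $|\psi|\le1$. Let $\ell_j=\mathbb E\,\psi(V_j,V_{j+1})$. Success implies

$$\sum_{j=0}^{k-1}\ell_j\ge\rho. \tag{7}$$

**Entropy.** Let $\mu_j$ be the law of $V_j$, and set $g_j(v)=\mu_j(v)/|N_{k-1-j}[v]|$. The pair $(V_j,V_{j+1})$ takes each available value $(v,w)$ with probability $g_j(v)$. Its entropy is therefore

$$h_j=-\mathbb E\log g_j(V_j),\qquad 0\le h_j\le\log\operatorname{vol}(\mathcal G').$$

The reverse of any step is available at the next step. Consequently, for $0\le j\le k-2$,

$$
\mathrm{KL}\big(\operatorname{law}(V_{j+1},V_j)\,\big\|\,\operatorname{law}(V_{j+1},V_{j+2})\big)
=\mathbb E\log\frac{g_j(V_j)}{g_{j+1}(V_{j+1})}
=h_{j+1}-h_j .
$$

Map a pair $(w,v)$ to a random bit with mean $(1+\psi(v,w))/2$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli laws. The data-processing inequality gives

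$$h_{j+1}-h_j\ge\mathrm{kl}\Big(\frac{1+\ell_j}2,\frac{1-\ell_{j+1}}2\Big).$$

Let $\nu=(\rho-1)/(k-1)\in(0,1)$. By (7) and $\ell_j\le1$, both the average of $\ell_0,\dots,\ell_{k-2}$ and the average of $\ell_1,\dots,\ell_{k-1}$ are at least $\nu$. The function $\mathrm{kl}$ is jointly convex, and it increases as its arguments move apart. Summing over $j$ therefore gives

$$
\log\operatorname{vol}(\mathcal G')\ \ge\ (k-1)\,\mathrm{kl}\Big(\frac{1+\nu}2,\frac{1-\nu}2\Big)
=(\rho-1)\log\frac{1+\nu}{1-\nu}.
$$

The theorem follows from $\operatorname{vol}(\mathcal G')\le\operatorname{vol}(\mathcal G)+(2b+1)\Delta$ and $\log\frac{1+\nu}{1-\nu}\ge2\nu$. ∎

### B.4 Proof for Theorem 4

Call the $d$ clean neighbors of $u$ *hubs*. The target is pure and has $\varphi=\pi/2$.

**Part (a).** Theorem 1 gives the upper bound, and Theorem 2 gives $\Delta^*\ge r>1$. It remains to rule out $\Delta\le d/100$ when $d>100$.

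Call a node on the large side *untouched* if it is not $u$ and has no injected neighbor. There are at least $n-b\Delta-1\ge n/2$ such nodes. We claim that at time $t\le k$, all hubs and untouched nodes lie in $B(z,t/(10k))$.

An untouched node averages only itself and hubs, so convexity preserves the claim for it. A hub keeps itself, all untouched nodes, and at most $(b+1)\Delta+1\le(b+1)d$ others. Lemma 1 applies with $\delta=2(b+1)d/n=1/(60k)$. This proves the claim by induction.

Now suppose $H_u^{(t)}\in B(z,1/4)$, which holds at $t=0$. Then $u$ keeps all $d$ hubs and at most $\Delta+1\le d/50$ other nodes. By Lemma 1,

$$H_u^{(t+1)}\in B(z,1/10+6/50)\subseteq B(z,1/4).$$

Hence the attack fails.

**Part (b), lower bound.** Let $P$ be the random-walk matrix of the attacked graph with a loop at every node, and let $D_v$ be the size of the closed neighborhood of $v$. The matrix $P$ is a self-adjoint contraction for the inner product $\langle f,g\rangle_D=\sum_vD_vf(v)g(v)$. Put $f_t(v)=P^t(u,v)/D_v$. Then $f_{t+1}=Pf_t$ and $\|f_t\|_D^2=f_{2t}(u)$.

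Let $J$ be the set of injected nodes. Every clean feature equals $z$, so success requires $P^k(u,J)\ge1/2$. By Cauchy–Schwarz,

$$\tfrac14\le\langle f_k,\mathbf 1_J\rangle_D^2\le\|f_k\|_D^2\,(b+1)\Delta. \tag{8}$$

Set $g=\sum_{t=0}^{2k+1}f_t$. Since $\|f_t\|_D$ is nonincreasing, $g(u)\ge(k+1)\|f_k\|_D^2$. Summing over the edges of the attacked graph,

$$\sum_{vw}(g(v)-g(w))^2=\langle g,(I-P)g\rangle_D=\langle g,f_0-f_{2k+2}\rangle_D\le g(u).$$

We have $\sum_vD_vg(v)=2k+2\le n$, and every hub has $D_v\ge n$. The average $\bar g$ of $g$ over the hubs is therefore at most $1/d$. Retaining only the edges from $u$ to the hubs gives

$$d\,(g(u)-\bar g)^2\le g(u).$$

Thus $y=d\,g(u)$ satisfies either $y\le1$ or $(y-1)^2\le y$, and so $y<3$. It follows that $\|f_k\|_D^2\le3/(d(k+1))$. Substituting into (8) proves the lower bound.

**Part (b), upper bound.** Attach $10(d+1)k$ leaves with feature $-z$ to $u$. From $u$, the walk moves to a leaf with probability at least $1-1/(10k)$. From a leaf, it returns to $u$ with probability $1/2$.

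Couple this walk with the two-state chain that always moves from $u$ to a leaf. The coupling fails within $k$ steps with probability at most $1/10$. In the two-state chain, the probability of being at a leaf satisfies $x_0=0$ and $x_{t+1}=1-x_t/2$, so $x_t\ge5/8$ for $t\ge3$. The original walk therefore ends at a leaf with probability at least $5/8-1/10>1/2$, and the attack succeeds.

**Part (c).** Here $\rho=1/\theta\in(1,k)$ and $\operatorname{vol}(\mathcal G)=d+n+2dn\le4dn$. The bound follows from Theorem 3. ∎
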